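# Nearly minimax likelihood estimation of the weight function of Gaussian processes with Gaussian functional inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gaussian processes with functional inputs whose kernel is a radial function of the weighted distance $\int w(t)(f(t)-g(t))^2dt$. The weight $w$, of unit integral, tells which parts of the input curve matter. We estimate it from one realization, observed at $n$ independent curves drawn from a fixed Gaussian law whose Cameron–Martin space is of Sobolev type, of order $\beta/2>1/2$. When $w$ is $\alpha$-Hölder and bounded away from zero, and the parametric radial profile is well specified, we determine the exponent of the minimax $L^2$ rate. For Matérn and similar rough kernels it is $\alpha/(2\alpha+\beta)$, with or without observation noise. For the squared exponential kernel it is $\alpha/(2\alpha+1)$ without noise and $\alpha/(\beta(2\alpha+1))$ with noise. A penalized maximum likelihood estimator attains the three exponents, given only bounds on $w$, $\alpha$ and $\beta$. The upper and lower bounds agree up to a power of $\ln n$ in the first case, and up to an arbitrarily small power of $n$ in the other two.

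## 1 Introduction

Gaussian processes (GPs) are a standard model for unknown functions in spatial statistics, machine learning and computer experiments [15, 17]. In many applications the input of the function is itself a curve, such as a forcing signal or a vertical profile.

The kernel must then say when two curves are close. A common answer is a weighted $L^2$ distance whose weight $w(t)$ is fitted to the data [7, 11, 12]. This weight is the functional counterpart of the vector of inverse squared length-scales, and it is read as the relevance of the input at time $t$. Unlike the usual covariance parameters, it is infinite-dimensional.

For inputs in a Euclidean space, likelihood theory is developed under increasing-domain or fixed-domain asymptotics. On a fixed domain some parameters cannot be estimated consistently [21], while geometric anisotropy can [1]. Recent work gives the limit law of the maximum likelihood (ML) estimator for power-law spectral densities [6], and for the squared exponential (SE) kernel with noise [14]. These results concern finitely many input variables and parameters.

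For functional inputs, Reding, López-Lopera and Bachoc [16] prove consistency and asymptotic normality for a finite-dimensional parameter. Their inputs are uniformly separated and escape to infinity along finitely many directions, and they leave the fixed domain open. Radial parameters are microergodic when the process is observed on a whole Hilbert ball [2], but this gives no rate. Bounds on the prediction error are given in [18]. We know of no result on the estimation of an unrestricted weight function.

In this paper we find how fast $w$ can be learned when the inputs are independent draws from one fixed Gaussian law. This is the random-design form of the fixed-domain setting. The law has Sobolev-type regularity, with covariance eigenvalues of order $j^{-\beta}$. For an $\alpha$-Hölder weight bounded away from zero and a well-specified radial family, the minimax $L^2$ rate is $n^{-\gamma+o(1)}$, with $\gamma$ as follows.

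| Case | Kernel | Noise | $\gamma$ | $I_n(J)$ |
|---|---|---|---|---|
| (R) | rough, e.g. any Matérn kernel | optional | $\frac{\alpha}{2\alpha+\beta}$ | $nJ^{1-\beta}$ |
| (E) | SE | no | $\frac{\alpha}{2\alpha+1}$ | $n$ |
| (N) | SE | yes | $\frac{\alpha}{\beta(2\alpha+1)}$ | $n^{1/\beta}$ |

The last column is the order of the information about variations of $w$ at resolution $1/J$. Penalized ML attains these exponents while estimating the other covariance parameters. In case (R), neither the noise nor the smoothness of the kernel affects the exponent. In case (E), the regularity of the inputs does not.

The proofs rest on two ideas. First, the Hellinger affinity of two GP models at independent inputs is controlled by a self-bounding function of the design. A second-moment computation therefore yields exponential bounds. Second, the rotation invariance of a radial kernel gives moment conditions on $w$ that hold exactly for every radial profile. We combine these with the entropy method [5] and classical arguments for penalized and sieve likelihoods [3, 20]. Recovering gradients by integration by parts goes back to average derivative estimation [9].

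Section 2 describes the model and the estimator, and Section 3 states the conditions. Section 4 contains the theorems, Section 5 gives examples and Section 6 concludes. The lemmas of Section 4 are proved in Appendices A to C.

## 2 Gaussian processes with functional inputs

### 2.1 Generalities

Let $\mathcal H=L^2([0,1])$, with norm $\|\cdot\|$, and put $\|u\|_w^2=\int_0^1wu^2$. We write $|\cdot|$ for Euclidean norms, and $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm HS}$ for the operator and Hilbert–Schmidt norms.

To cover $d$ input curves at once, we place them side by side on the intervals $U_k=((k-1)/d,k/d)$. The reader may take $d=1$. Let $\mathcal J=\{d2^j:j\ge0\}$ and fix an integer $r\geq1$. For $J\in\mathcal J$, let $\mathcal P_J$ be the space of functions that are polynomials of degree less than $r$ on each of $J$ equal cells of $[0,1]$.

The positive constants $c$ and $C$, and those implied by $\lesssim$ and $\asymp$, depend only on the objects fixed in Section 3 and on any auxiliary exponent being used. Statements are for $n$ large enough.

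### 2.2 Gaussian processes

We consider the kernels
$$K_{\theta,w}(f,g)=F_\theta(\|f-g\|_w^2),\qquad F_\theta(t)=\int_0^\infty e^{-st}\mu_\theta(ds),$$
where $\mu_\theta$ is a finite measure on $(0,\infty)$. We normalize $\int w=1$, so the overall length-scale is part of $\theta$.

We observe inputs $f_i$ and outputs $y_i=Y(f_i)+\varepsilon_i$ for $i\le n$. Here $Y$ is a centered GP with kernel $K_{\theta_0,w_0}$ and $\varepsilon_i\sim\mathcal N(0,\tau^2_{\theta_0})$. The inputs, the process and the errors are independent. Given the inputs, $y\sim\mathcal N(0,R_{\theta_0,w_0})$, where
$$R_{\theta,w}=(K_{\theta,w}(f_i,f_j))_{i,j\le n}+\tau_\theta^2I.$$

**Estimation via penalized maximum likelihood.** Fix $L>1$ and let
$$\mathcal W_J=\Big\{w\in\mathcal P_J:\ \int w=1,\ \frac1{2L}\le w\le2L\Big\}.$$
The estimator $(\widehat J_n,\widehat\theta_n,\widehat w_n)$ is any measurable minimizer of
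$$\frac1n\ln\det R_{\theta,w}+\frac1ny^\top R_{\theta,w}^{-1}y+\frac{J(\ln n)^2}{n}\tag{1}$$
over $J\in\mathcal J$ with $J\le n$, $\theta\in\Theta$ and $w\in\mathcal W_J$.

## 3 Sufficient conditions

The first condition fixes the regularity of the inputs.

**Condition 3.1.** The $f_i$ are independent centered Gaussian elements of $\mathcal H$ with the same covariance operator $\Gamma$. There is $\beta>1$ such that:

- every $h\in\Gamma^{1/2}\mathcal H$ satisfies $\|h\|_{H^{\beta/2}(U_k)}\lesssim\|\Gamma^{-1/2}h\|$ for each $k$;
- every $h\in C_c^\infty(U_k)$ lies in $\Gamma^{1/2}\mathcal H$, with $\|\Gamma^{-1/2}h\|\lesssim\|h\|_{H^{\beta/2}(\mathbb R)}$.

Here $H^{\beta/2}$ is the usual Sobolev space. A nonzero mean would change nothing, since the kernels are stationary. The next condition describes the radial family.

**Condition 3.2.** The set $\Theta\subset\mathbb R^p$ is compact, and
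$$\sup_{t\geq 0}|F_\theta(t)-F_{\theta'}(t)|+|\tau_\theta^2-\tau_{\theta'}^2|\lesssim|\theta-\theta'|.$$
Moreover, one of the following holds for all $\theta\in\Theta$:

- **(R)** $\mu_\theta(ds)\ge cs^{-C}ds$ on $[1,\infty)$, and $\tau_\theta\ge0$ is arbitrary;
- **(E)** $F_\theta(t)=\sigma_\theta^2e^{-s_\theta t}$ with $\sigma_\theta\asymp s_\theta\asymp1$, and $\tau_\theta=0$;
- **(N)** $F_\theta$ is as in (E), and $\tau_\theta\asymp1$.

We assume nothing about separation of the inputs, the eigenvalues of $R_{\theta,w}$, or identifiability.

**Condition 3.3.** For some $\alpha>0$, the weight $w_0$ belongs to the set $\mathcal W(\alpha,L)$ of functions with $\int w=1$, $w\ge1/L$ and $\alpha$-Hölder norm at most $L$ on each $U_k$. The integer $r$ satisfies $r\ge\max(\alpha,\beta)$.

The Hölder norm includes the supremum norm, and equals one at the constant function $1$.

Fix $\psi\in C_c^\infty(0,1)$ with $\|\psi\|=1$, orthogonal to all polynomials of degree less than $2r$. For $N\in\mathcal J$, let $\mathcal E_N$ be the span of the functions $\psi_k(t)=\sqrt N\psi(Nt-k+1)$, $k\le N$. Let $P_J$ be the orthogonal projection onto piecewise polynomials of degree less than $\beta/2$ on $J$ cells.

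**Lemma 3.1.** *Assume Condition 3.1 and $r\ge\beta$. Let $J\le N$ be in $\mathcal J$, and let $w,w'\in\mathcal W_J$.*

1. *We have $\|(I-P_J)\Gamma^{1/2}\|_{\rm op}^2\lesssim J^{-\beta}$ and $\mathbb E\|f_1-P_Jf_1\|^2\lesssim J^{1-\beta}$. The eigenvalues satisfy $\lambda_j(\Gamma)\asymp j^{-\beta}$.*
2. *For $g\in\mathcal E_N$, we have $\|\Gamma^{-1/2}g\|^2\asymp N^\beta\|g\|^2$ and $\|\Gamma^{1/2}(wg)\|^2\lesssim N^{-\beta}\|g\|^2$.*
3. *For $\delta\in\mathcal P_J$, we have $\|\delta\|_\infty^2\lesssim J\|\delta\|^2$. If $N/J$ is large enough, then $\sum_k(\int\delta\psi_k^2)^2\asymp\sum_k\|\delta\psi_k\|^2\asymp N\|\delta\|^2$.*
4. *For every real $a$, we have $\|w-w'\|\lesssim\|aw-w'\|$.*

**Proof.** The first bound is the Bramble–Hilbert lemma in fractional order [8]. The second follows by summing over the projections $P_{2^{j+1}J}-P_{2^jJ}$, which have rank $O(2^jJ)$.

By disjointness of supports and interpolation between integer orders, $\|\Gamma^{-1/2}g\|\lesssim N^{\beta/2}\|g\|$ on $\mathcal E_N$. The min-max principle then gives both bounds on the eigenvalues. Since $P_N(wg)=0$, the first bound gives the second part of item 2. Taking $w=1$ and using $\|g\|^2\le\|\Gamma^{1/2}g\|\|\Gamma^{-1/2}g\|$ completes that item.

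Item 3 follows from the equivalence of norms on polynomials. Indeed, the step function with values $\int\delta\psi_k^2$ is within $C(J/N)\|\delta\|$ of $\delta$, and $\sum_k\psi_k^2\lesssim N$. For item 4, use $|a-1|=|\int(aw-w')|\le\|aw-w'\|$. ∎

## 4 Asymptotic results

Throughout this section Conditions 3.1 to 3.3 hold, and $\gamma$ and $I_n(J)$ are as in the table of Section 1. The symbol $\ell_n$ stands for:

- $(\ln n)^C$ in case (R), with $C$ large enough for the statement at hand;
- $n^\eta$ in cases (E) and (N), with $\eta>0$ fixed and arbitrarily small.

### 4.1 Consistency and rates of convergence

Three lemmas prepare the main theorem. Let $\operatorname{Aff}(R,R')=\int\sqrt{pp'}$ and $\operatorname{KL}(R,R')=\int p\ln(p/p')$, where $p$ and $p'$ are the densities of $\mathcal N(0,R)$ and $\mathcal N(0,R')$. Call a weight *admissible* if it takes values in $[1/(2L),2L]$.

**Lemma 4.1.** *There are events $\Omega_n$, depending only on the inputs, with $\mathbb P(\Omega_n)\to1$, on which $\lambda_{\min}(R_{\theta,w})\ge t_n$ for all $\theta$ and all admissible $w$. Here $t_n=(\ln n)^{-C}$ in case (R), $t_n=cn^{1-\beta}$ in case (E), and $t_n=c$ in case (N).*

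The next lemma is the central estimate. It separates two weights whatever the two radial parameters are.

**Lemma 4.2.** *Let $J\in\mathcal J$ satisfy $\ell_nJ\le I_n(J)$. For all $\theta,\theta'\in\Theta$ and $w,w'\in\mathcal W_J$,*
$$\mathbb E\operatorname{Aff}(R_{\theta,w},R_{\theta',w'})\le3\exp\big(-I_n(J)\|w-w'\|^2/\ell_n\big).$$

The third lemma bounds the information from above.

**Lemma 4.3.** *Let $w,w'$ be admissible, with $w-w'$ orthogonal to $\mathcal P_J$ and $\|w-w'\|_\infty\le c$. For all $\theta\in\Theta$,*
$$\mathbb E\big[1_{\Omega_n}\operatorname{KL}(R_{\theta,w},R_{\theta,w'})\big]\le\ell_nI_n(J)\|w-w'\|_\infty^2+1.$$

**Theorem 4.4.** *Under Conditions 3.1 to 3.3, the estimator defined by (1) satisfies*
$$\sup_{\theta_0\in\Theta,\ w_0\in\mathcal W(\alpha,L)}\mathbb P\big(\|\widehat w_n-w_0\|>\ell_nn^{-\gamma}\big)\longrightarrow0.$$
*If $\mathcal W(\alpha,L)$ is replaced by $\mathcal W_{J_0}$ for a fixed $J_0\in\mathcal J$, the same holds with $\gamma=1/2$ in cases (R) and (E), and with $\gamma=1/(2\beta)$ in case (N).*

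**Proof.** Let $\ell_n\ge\ln n$ be as in Lemmas 4.2 and 4.3. Choose $J_n\in\mathcal J$ with $J_n\asymp n^{\gamma/\alpha}$, so that $I_n(J_n)J_n^{-2\alpha}\asymp J_n$. Let $\bar w$ be the projection of $w_0$ onto $\mathcal P_{J_n}$. Then $\|\bar w-w_0\|_\infty\lesssim n^{-\gamma}$ and $\bar w\in\mathcal W_{J_n}$. Put $u=\ell_n^2J_n$.

Write $p_{\theta,w}$ for the density of $y$ given the inputs. Let $\bar p=p_{\theta_0,\bar w}$, and let $\bar{\mathbb P}$ be the corresponding joint law. The event $\Omega_n'=\Omega_n\cap\{|y|\le n\}$ has probability tending to one.

The mean of the positive part of a log-likelihood ratio is at most $\operatorname{KL}+1$. Lemma 4.3 and Markov's inequality thus give $\mathbb P(p_{\theta_0,w_0}>e^u\bar p)\to0$. Hence every event $A$ satisfies
$$\mathbb P(A)\le e^u\,\bar{\mathbb P}(A\cap\Omega_n')+o(1).\tag{2}$$

Since $|tF_\theta'(t)|\le F_\theta(0)$, the entries of $R_{\theta,w}$ are Lipschitz in $(\theta,w)$, for the supremum norm on $w$. By Lemma 4.1, $\ln p_{\theta,w}(y)$ is therefore $n^C$-Lipschitz on $\Omega_n'$. So $\Theta\times\mathcal W_J$ has a deterministic net of at most $e^{CJ\ln n}$ points that approximates $w$ within $1/n$, and the log-likelihood within $1$ on $\Omega_n'$.

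If $\widehat J_n=J$, the net point attached to the estimator satisfies
$$\ln(p_{\theta,w}/\bar p)\ge\tfrac12(J-J_n)(\ln n)^2-1.$$
Apply Markov's inequality to $(p_{\theta,w}/\bar p)^{1/2}$ and take a union bound. For every $\delta>0$,
$$\bar{\mathbb P}\big(\|\widehat w_n-\bar w\|>\delta+1/n,\ \Omega_n'\big)\lesssim e^u\sum_{J\in\mathcal J}e^{-J}a_J,\tag{3}$$
where $a_J\le1$ is the supremum of $\mathbb E\operatorname{Aff}(R_{\theta,w},R_{\theta_0,\bar w})$ over $\theta\in\Theta$ and $w\in\mathcal W_J$ with $\|w-\bar w\|>\delta$.

Choose $J'\in\mathcal J\cap[3u,6u]$ and set $\delta^2=\ell_nJ'/I_n(J')$. Then $\delta^2\lesssim\ell_n^{2\beta+1}n^{-2\gamma}\to0$, so Lemma 4.2 applies at resolution $J'$. It gives $a_J\le3e^{-3u}$ for $J\le J'$. The remaining terms of the sum in (3) add up to $O(e^{-3u})$.

By (2), $\|\widehat w_n-w_0\|\lesssim\ell_n^{\beta+1}n^{-\gamma}$ with probability tending to one, uniformly. Renaming $\ell_n$ proves the first claim. For the second, repeat the argument with $J_n=J_0$ and $\bar w=w_0$. ∎

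### 4.2 Minimax lower bound

The exponent $\gamma$ cannot be improved, even when $\theta_0$ is known.

**Theorem 4.5.** *Under Conditions 3.1 to 3.3, for each $\theta_0\in\Theta$,*
$$\inf_{\widetilde w_n}\ \sup_{w_0\in\mathcal W(\alpha,L)}\mathbb P\big(\|\widetilde w_n-w_0\|\ge n^{-\gamma}/\ell_n\big)\longrightarrow1,$$
*where the infimum is over all estimators based on $(f_i,y_i)_{i\le n}$.*

**Proof.** Take $J\in\mathcal J$ with $J\asymp\ell_n^2n^{\gamma/\alpha}$. For $\zeta\in\{0,1\}^J$, let
$$w_\zeta(t)=1+cJ^{-\alpha}\sum_{k\le J}\zeta_k\psi(Jt-k+1).$$
For small $c$ these weights lie in $\mathcal W(\alpha,L)$, and $w_\zeta-1$ is orthogonal to $\mathcal P_J$. By the Varshamov–Gilbert bound, at least $2^{J/8}$ of them are at mutual distance $\gtrsim J^{-\alpha}$.

Condition on $\Omega_n$, which does not depend on $\zeta$. By Lemma 4.3, the divergence of each model from the model with $w=1$ is $O(\ell_nn^{\gamma/\alpha})=o(J)$. By Fano's inequality [19, Chapter 2], the maximal error probability of any test between these models tends to one. The claim follows after renaming $\ell_n$. ∎

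## 5 Analytical examples

**Example 5.1 (Input laws).** Condition 3.1 holds with $\beta=2$ for Brownian motion, the Brownian bridge and the Ornstein–Uhlenbeck process. Their Cameron–Martin spaces are closed subspaces of $H^1(0,1)$ containing $C_c^\infty(0,1)$, with equivalent norms. It also holds for every stationary Gaussian process with spectral density of order $(1+\xi^2)^{-\beta/2}$, whose Cameron–Martin space is $H^{\beta/2}(0,1)$.

**Example 5.2 (Matérn kernels).** For the Matérn kernel with variance $\sigma^2$, inverse range $a$ and smoothness $\nu$, the measure $\mu_\theta/\sigma^2$ is the law of $a^2/(4G)$, where $G$ has the Gamma law of shape $\nu$ and unit scale. Its density is of order $s^{-\nu-1}$ on $[1,\infty)$, and the derivatives of this density in $(a,\nu)$ are bounded in $L^1$ on compact sets.

So case (R) holds when $(\sigma^2,a,\nu,\tau^2)$ ranges over a compact subset of $(0,\infty)^3\times[0,\infty)$. With Brownian inputs and a Lipschitz weight, the exponent is $1/4$ for every $\nu$. For the SE kernel it is $1/3$ without noise and $1/6$ with noise.

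**Example 5.3 (One length-scale per input).** Take $d$ independent input curves as in Example 5.1, with a common $\beta$, and a kernel of the form $F(\sum_k\|f^{(k)}-g^{(k)}\|^2/\rho_k^2)$. The weight is then constant on each $U_k$ and proportional to $\rho_k^{-2}$. In cases (R) and (E), Theorem 4.4 shows that the ratios $\rho_k/\rho_l$ are estimated at the rate $\ell_nn^{-1/2}$.

The exponents have a heuristic explanation. At fine scales, the gradient of $Y$ is a white noise in $t$ with variance proportional to $w(t)$. Accordingly, the SE exponents for $\beta=2$ are those of nonparametric volatility estimation without and with microstructure noise [10, 13]. With a rough kernel, the sample resolves about $nJ^{-\beta}$ independent copies of this gradient at resolution $1/J$.

## 6 Conclusions

For Gaussian functional inputs of Sobolev-type regularity and a well-specified kernel, a positive Hölder weight can be learned at a polynomial rate from one realization, without enlarging the domain. We have determined the minimax exponent for rough kernels and for the SE kernel, and shown that penalized ML attains it.

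We have not optimized the factors $\ell_n$, and we claim nothing about $\widehat\theta_n$ or about limit distributions. Confidence bands for $w$, non-Gaussian inputs and coarsely sampled curves remain open.

## Appendix A: General tools

### A.1 Whitened coordinates

Write $f=\Gamma^{1/2}x$, where $x$ is a white noise on $\mathcal H$. For an admissible $w$, let $B=\Gamma^{1/2}w\Gamma^{1/2}$. Its eigenvalues satisfy $b_j\asymp j^{-\beta}$.

Let $T_s$ be the integral operator with kernel $e^{-s\|f-\tilde f\|_w^2}$ on the $L^2$ space of the input law. Put $e_\omega(x)=e^{i\langle\omega,x\rangle}$ and $\hat g(\omega)=\mathbb E_x[g(x)e_\omega(x)]$. With $\omega\sim\mathcal N(0,2sB)$,
$$\langle g,T_sg\rangle=\mathbb E|\hat g(\omega)|^2,\qquad\|T_s\|_{\rm HS}^2=\prod_j(1+8sb_j)^{-1/2}\lesssim e^{-cs^{1/\beta}}.\tag{4}$$
We set $s_n=(\ln n)^{2\beta}$. For $s\ge s_n$, this norm is smaller than any power of $1/n$.

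In the eigenbasis of $B$, the operator $T_s$ is a tensor product. Let $c_j=(1+8sb_j)^{1/2}$ and $\rho_j=(c_j-1)/(c_j+1)$. By [15, Section 4.3.1], the $j$th factor has eigenvalues and orthonormal eigenfunctions
$$(1-\rho_j)\rho_j^k,\qquad\phi_k(x)=c_j^{1/4}e^{-(c_j-1)x^2/4}\,\mathrm{He}_k(\sqrt{c_j}\,x)/\sqrt{k!},\qquad k\ge0.\tag{5}$$
In particular, $\operatorname{tr}T_s^q\lesssim1$ for $s\asymp1$ and $q\in(1/\beta,1)$.

### A.2 Affinity under a random design

For positive definite $n\times n$ matrices $R,R'$, put
$$S=R+R',\qquad A=S^{-1/2}(R-R')S^{-1/2},\qquad Z=\|A\|_{\rm HS}^2.$$
Then $\|A\|_{\rm op}\le1$ and $\operatorname{Aff}(R,R')=\det(I-A^2)^{1/4}\le e^{-Z/4}$. If the matrices are random, the Cauchy–Schwarz inequality gives, for every random symmetric $W$,
$$\mathbb EZ\ge\frac{(\mathbb E\operatorname{tr}W(R-R'))^2}{\mathbb E\operatorname{tr}(WSWS)}.\tag{6}$$
We also use that adding independent noise, or discarding observations, can only increase the affinity.

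**Lemma A.1.** *Suppose that the entries $(i,j)$ of $R$ and $R'$ are functions of $(X_i,X_j)$, where $X_1,\dots,X_n$ are independent. Let $\kappa=\|S^{-1}\|_{\rm op}/\min_i(S^{-1})_{ii}$. If $a\geq1$ and $\mathbb P(\kappa>a)\le e^{-n}$, then*
$$\mathbb E\operatorname{Aff}(R,R')\le2\exp(-\mathbb EZ/(8a)).$$

**Proof.** Let $Z_i$ be the value of $Z$ after deleting observation $i$. This deletion compresses $A$ to the orthogonal complement of the unit vector $u_i$ proportional to the $i$th column of $S^{-1/2}$. Hence
$$Z-Z_i=2|Au_i|^2-(u_i^\top Au_i)^2\in[0,2].$$
Since $\sum_iu_iu_i^\top\preceq\kappa I$, we get $\sum_i(Z-Z_i)^2\le4\min(\kappa Z,n)$.

The modified logarithmic Sobolev inequality [5, Theorem 6.6] states that
$$\operatorname{Ent}(e^{-tZ})\le\sum_i\mathbb E\big[e^{-tZ}\varphi(t(Z-Z_i))\big],\qquad\varphi(v)=e^v-v-1.$$
Let $G(t)=-\ln\mathbb Ee^{-tZ}$ for $0<t\le1/4$. We have $\varphi(v)\le v^2$ on $[0,1/2]$, and $\mathbb Ee^{-tZ}\ge e^{-n/4}$. Therefore
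$$G-tG'\le t^2(4aG'+4ne^{-3n/4})\le t^2(4aG'+2).$$
This says that the derivative of $G(t)(1+4at)/t$ is at least $-2$. That function tends to $\mathbb EZ$ at zero, so $G(1/4)\ge(\mathbb EZ-1/2)/(4+4a)$. ∎

**Lemma A.2.** *Let $K,K'$ be kernels with bounded constant diagonals, and let $T,T'$ be their integral operators. Let $R,R'$ be their matrices at $n$ i.i.d. inputs, with bounded noise variances. Suppose that $\langle g,(T+T')g\rangle\le b\|g\|_{L^2}^2/n$ on a closed subspace $\mathcal U$, where $b\ge1$. Then, for nonzero $h\in\mathcal U\otimes\mathcal U$,*
$$\mathbb E\operatorname{Aff}(R,R')\le2\exp\Big(-c\,\frac{n^2\langle h,K-K'\rangle_{L^2}^2}{b^2\|h\|_{L^2}^2}\Big).$$

**Proof.** Add noise of variance one. Then $\kappa\le\|S^{-1}\|_{\rm op}\max_iS_{ii}\lesssim1$. We may take $h$ symmetric. Use (6) with $W_{ij}=h(f_i,f_j)1_{i\ne j}$, so that $\mathbb E\operatorname{tr}W(R-R')=n(n-1)\langle h,K-K'\rangle$.

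In the denominator, sort the terms $\mathbb E[W_{ij}S_{jk}W_{kl}S_{li}]$ by the number of distinct indices.

- With four, a term equals $\operatorname{tr}(h(T+T'))^2\le b^2\|h\|^2/n^2$.
- With three, a term is $\lesssim\mathbb E\langle h(f_1,\cdot),(T+T')h(f_1,\cdot)\rangle\le b\|h\|^2/n$. For $i=k$ or $j=l$, this uses the Cauchy–Schwarz inequality in the reproducing kernel space of $K+K'$.
- With two, a term is $\lesssim\|h\|^2$.

The denominator is thus $\lesssim n^2b^2\|h\|^2$, and Lemma A.1 concludes. ∎

## Appendix B: Proof of Lemma 4.2

Primes refer to $(\theta',w')$. We may assume $w\ne w'$.

### B.1 Case (R)

Write $a\prec b$ when $a\le(\ln n)^Cb$. We use coordinates in the eigenbasis of $B'$, with decreasing eigenvalues $b_j$. Put
$$D=\lceil s_n^{1/(\beta-1)}\rceil,\qquad M=\lceil nJ^{-\beta}\rceil\asymp nJ^{-\beta}.$$
Then $D\ge(\ln n)^2$ and $s_n\sum_{j>D}b_j\lesssim1$. Split $x=(x_H,x_T)$ into the first $D$ coordinates and the rest, and split $\omega$ likewise.

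**Step 1: many large eigenvalues.** Let $G_s$ be the operator with kernel $\exp(-s\sum_{j\le D}b_j(x_j-\tilde x_j)^2)$ on functions of $x_H$. It has trace one. We show that
$$\lambda_{2M}(G_{s_*})\succ1/M\quad\text{for some }s_*\in[1,s_n].\tag{7}$$

Let $\Lambda_k(s)=\sum_{l>k}\lambda_l(G_s)$. Testing on the constant function gives $\Lambda_{2M}(1)\le1-c$. As in (4), $\Lambda_{2M}(s_n)\ge1-\sqrt{2M}\|G_{s_n}\|_{\rm HS}\to1$.

Expand $\exp(2\epsilon\sum_{j\le D}b_jx_j\tilde x_j)$ to first order. This writes the kernel of $G_\epsilon$ as the sum of two positive semidefinite kernels, one of rank at most $D+1$ and one of trace $O(\epsilon^2)$. The kernel of $G_{s+\epsilon}$ is the pointwise product of those of $G_s$ and $G_\epsilon$. Splitting $G_s$ after its first $2M$ eigenvalues gives $\Lambda_{2M(D+1)}(s+\epsilon)\le\Lambda_{2M}(s)+C\epsilon^2$. Therefore
$$\Lambda_{2M}(s+\epsilon)-\Lambda_{2M}(s)\le2MD\,\lambda_{2M}(G_{s+\epsilon})+C\epsilon^2.$$
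Sum this along a grid from $1$ to $s_n$ whose step $\epsilon$ is a small multiple of $1/s_n$. At some grid point, $\lambda_{2M}\gtrsim1/(s_n^2DM)$. This proves (7).

Let $I_*=[s_*,(1+1/D)s_*]$. Comparing Gaussian spectral densities on $\mathbb R^D$ gives $G_s\succeq e^{-1/2}G_{s_*}$ for $s\in I_*$. By (R), $\mu_{\theta'}(I_*)\succ1$.

**Step 2: a subspace on which both operators are small.** Let $D_1\ge D$ be an integer of the order of a power of $\ln n$, to be fixed in Step 4. Let $N$ be the least element of $\mathcal J$ above $C_0D_1J$, with $C_0$ large, and put $\lambda=N^{-\beta}$.

Let $E$ be the space of $v\in\Gamma^{-1/2}\mathcal E_N$ such that the first $D_1$ coordinates of $v$ and of $Bv$ vanish. Those of $B'v$ then vanish too. Its dimension $N_1$ is at least $N-2D_1$. By Lemma 3.1, $\langle v,Bv\rangle\asymp\langle v,B'v\rangle\asymp\lambda\|v\|^2$ on $E$.

Let $\mathcal C_1=\{\langle v,x\rangle:v\in E\}$. Let $\mathcal C_2$ be the closed span of the Wick products
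$$[v,u](x)=\langle v,x\rangle\langle u,x\rangle-\langle v,u\rangle,\qquad v\in E,\ u_H=0.$$
An element $g$ of $L^2(x_H)\otimes\mathcal C_1$ or $L^2(x_H)\otimes\mathcal C_2$ has a coefficient $a(x_H)$, which is respectively a vector of $E$ or a symmetric Hilbert–Schmidt operator. In both cases $\|g\|^2_{L^2}\asymp\mathbb E\|a(x_H)\|^2$. Let $\hat a(\omega_H)$ be its transform in $x_H$, and let $P$ be the projection onto $E$. Then, respectively,
$$|\hat g(\omega)|\le|\langle\hat a,P\omega\rangle|\qquad\text{or}\qquad|\hat g(\omega)|\le2\|\hat aP\omega\|\,\|\omega\|.$$
The second bound uses $(I-P)a(I-P)=0$.

Let $\omega\sim\mathcal N(0,2sB)$ and $\chi=\omega_H^\top\operatorname{Cov}(\omega_H)^{-1}\omega_H$, which is chi-squared with $D$ degrees of freedom. For every $v$,
$$\mathbb E[\langle v,\omega\rangle^2\mid\omega_H]\le2s(1+\chi)\langle v,Bv\rangle.$$
By Cauchy–Schwarz and the equivalence of Gaussian moments, we get for $s\le s_n$
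$$\langle g,T_sg\rangle\lesssim\lambda s_n^2\,\mathbb E\big[(1+\chi)^2\|\hat a(\omega_H)\|^2\big].$$
The last expectation is the quadratic form, summed over the entries of $a$, of the operator with kernel $\mathbb E[(1+\chi)^2e^{i\langle\omega_H,x_H-\tilde x_H\rangle}]$. This operator is positive and has trace $O(D^2)$. Integrate it against $\mu_\theta$ over $s\le s_n$, add the same construction for $(\theta',w')$, and call the result $\bar T$.

Choose an $M$-dimensional subspace $\mathcal V$ of the span of the first $2M$ eigenfunctions of $G_{s_*}$, orthogonal to the first $M$ eigenfunctions of $\bar T$. As quadratic forms on $\mathcal V$, we have $G_{s_*}\succ1/M$ and $\bar T\prec1/M$. The scales $s>s_n$ are controlled by (4). Hence, on $\mathcal U=\mathcal V\otimes(\mathcal C_1\oplus\mathcal C_2)$,
$$T+T'\prec\lambda/M+1/n\prec1/n.\tag{8}$$

**Step 3: an exact moment condition.** Choose a basis $(v_j)$ of $E$ that is orthonormal for $B'$ and orthogonal for $B$. Let $\bar b\asymp1$ be the average of the numbers $\langle v_j,Bv_j\rangle$. Put
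$$\tilde B=B/\bar b,\qquad\delta=w/\bar b-w',\qquad\Delta=\tilde B-B'=\Gamma^{1/2}\delta\,\Gamma^{1/2},\qquad m_j=\langle v_j,\Delta v_j\rangle.$$
Then $\sum_jm_j=0$ and $|m_j|\lesssim1$.

The number $|m|^2$ is the squared Hilbert–Schmidt norm of the form $g\mapsto\int\delta g^2$ on a subspace of $(\mathcal E_N,\|\cdot\|_{w'})$ of codimension at most $2D_1$. Passing to this subspace loses at most $CD_1\|\delta\|_\infty^2$. For $C_0$ large, Lemma 3.1 therefore gives
$$|m|^2\gtrsim N\|\delta\|^2\gtrsim N\|w-w'\|^2,\qquad\sum_j\|\Delta v_j\|^2\lesssim N\|\delta\|^2\lesssim|m|^2.\tag{9}$$

Let $(g_l)$ be an orthonormal basis of $\mathcal V$, and let $\pi(\omega)=\sum_l|\hat g_l(\omega)|^2$. By Bessel's inequality, $0\le\pi\le1$. Also, $\pi$ is $e^{-\|\omega_T\|^2}$ times a function of $\omega_H$.

Put $z_j=\langle v_j,\omega\rangle$. For $A\in\{\tilde B,B',\Delta\}$, let $a_j=\langle v_j,Av_j\rangle$ and
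$$q_A(\omega)=\frac1{N_1}\sum_{j,k}m_j(a_jz_k^2-a_kz_j^2)-\frac2{N_1}\sum_{j,k}(m_j-m_k)z_k^2z_j\langle Av_j,\omega\rangle.$$
This is linear in $A$. Since $(Av_j)_H=0$, differentiation gives
$$\pi q_A=\frac1{N_1}\sum_{j,k}m_j\,(z_k\partial_{Av_j}-z_j\partial_{Av_k})(z_jz_k\pi).$$

Let $A=\tilde B$ or $B'$, and let $\omega\sim\mathcal N(0,tA)$. For a smooth function $\Xi$, Gaussian integration by parts gives
$$t\,\mathbb E[z_k\partial_{Av_j}\Xi]=\mathbb E\big[(z_jz_k-t\langle v_j,Av_k\rangle)\Xi\big],$$
which is symmetric in $j$ and $k$. Hence
$$\mathbb E[\pi q_A]=0\quad\text{under }\mathcal N(0,tA),\text{ for every }t>0.\tag{10}$$

In $q_{\tilde B}$, replace each quadratic term $z_j^2$ by $\langle v_j,x\rangle\langle v_j,\tilde x\rangle$. Replace each quartic term $z_k^2z_j\langle\tilde Bv_j,\omega\rangle$ by $[v_k,v_j](x)\,[v_k,\tilde Bv_j](\tilde x)$. Multiply by $\sum_lg_l(x_H)g_l(\tilde x_H)$, and call the result $h(x,\tilde x)$. Then $h\in\mathcal U\otimes\mathcal U$ and
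$$\mathbb E_{x,\tilde x}\big[h(x,\tilde x)e^{i\langle\omega,x-\tilde x\rangle}\big]=\pi(\omega)q_{\tilde B}(\omega).$$

By Lemma 3.1, the maps $\zeta\mapsto\sum_j\zeta_jv_j$ and $\zeta\mapsto\sum_j\zeta_j\tilde Bv_j$ have squared norms $O(1/\lambda)$ and $O(\lambda)$. The quadratic part of $h$ uses the first map twice. The quartic part uses it three times and the second map once. Therefore
$$\|h\|_{L^2}^2\lesssim M\lambda^{-2}|m|^2.\tag{11}$$

**Step 4: the signal.** Let $\mathbb E_s$ denote expectation under $\mathcal N(0,2sB')$. By (10) and linearity,
$$\langle h,K\rangle=0,\qquad\langle h,K'\rangle=\int\mathbb E_s[\pi q_\Delta]\,\mu_{\theta'}(ds).$$

The quadratic part of $q_\Delta$ is $|m|^2N_1^{-1}\sum_kz_k^2$, which is nonnegative. For $s\in I_*$,
$$\mathbb E_s\pi=\sum_l\langle g_l,G_sg_l\rangle\prod_{j>D}(1+4sb_j)^{-1/2}\succ1.$$
The $z_k$ are independent $\mathcal N(0,2s)$ with $s\ge1$. So $N_1^{-1}\sum_kz_k^2\ge1$ outside an event of probability at most $e^{-cN_1}\le e^{-c(\ln n)^2}$. The quadratic part thus contributes at least $(\ln n)^{-C_1}|m|^2$ to $\langle h,K'\rangle$, where $C_1$ does not depend on $D_1$.

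The first $D_1$ coordinates of $\Delta v_j$ vanish, so $\langle\Delta v_j,\omega\rangle$ has variance $\lesssim sD_1^{-\beta}\|\Delta v_j\|^2$. By (9), the quartic part of $q_\Delta$ has $L^2$ norm at most
$$\frac{Cs^2D_1^{-\beta/2}}{N_1}\sum_{j,k}(|m_j|+|m_k|)\|\Delta v_j\|\lesssim s^2D_1^{-\beta/2}|m|^2.$$
Moreover, $\mathbb E_s\pi^2\le\min(1,M\|T_s'\|_{\rm op})$, so (4) gives $\sup_ss^2(\mathbb E_s\pi^2)^{1/2}\lesssim s_n^2$. The quartic part therefore contributes $O(s_n^2D_1^{-\beta/2}|m|^2)$.

Taking $D_1$ to be a large power of $\ln n$, we obtain $\langle h,K'-K\rangle\succ|m|^2$. By (8), (9) and (11), the exponent in Lemma A.2 is
$$\succ n^2\lambda^2|m|^2/M\succ nJ^{1-\beta}\|w-w'\|^2.\qquad∎$$

### B.2 Cases (E) and (N)

Here $I_n=I_n(J)$ does not depend on $J$. Absorb the scales $s_\theta,s_{\theta'}$ into $B,B'$. Take $N\in\mathcal J$ with $N\asymp n^{-\eta/2}I_n$, so that $N/J\to\infty$. Put $\lambda=N^{-\beta}$ and $\vartheta=n\lambda$. Add noise of variance $\vartheta$ to both models. In both cases, the total noise variances are then of order $\vartheta$.

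Write $x_i=x_i^\perp+\xi_i$, where $\xi_i$ is the projection of $x_i$ onto $E=\Gamma^{-1/2}\mathcal E_N$. The two parts are independent. Let $v_k$ be the multiple of $\Gamma^{-1/2}\psi_k$ with $\langle v_k,B'v_k\rangle=1$, and put $r_k=\langle v_k,Bv_k\rangle$. Let $m$ be the projection of $(1,\dots,1)$ onto the orthogonal complement of $(r_k)$. By Lemma 3.1,
$$\sum_km_kr_k=0,\qquad\sum_km_k=|m|^2\gtrsim N\|w-w'\|^2,\qquad\|Bv_k\|^2+\|B'v_k\|^2\lesssim\lambda.\tag{12}$$
We may assume $N\|w-w'\|^2\ge1$, since otherwise the lemma is trivial.

**Step 1: conditioning.** Let $\Phi$ be a feature map of $K+K'$. Put $\bar\Phi_i=\mathbb E[\Phi(f_i)\mid x_i^\perp]$, and let $\bar S$ be the Gram matrix of the $\bar\Phi_i$. By concavity and (5), for $q$ close enough to $1/\beta$,
$$\mathbb E\ln\det(I+\bar S/\vartheta)\le\ln\det\big(I+(T+T')/\lambda\big)\lesssim N^{\beta q}=o(n).$$
Changing one input chang, at most, this log-determinant by $O(\ln n)$. McDiarmid's inequality and Gaussian concentration show that, outside an event of probability $e^{-cn/(\ln n)^2}$,
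$$\ln\det(I+\bar S/\vartheta)\le\frac n{10},\qquad\sum_i\|\Gamma^{1/2}x_i^\perp\|^2\lesssim n,\qquad\max_{k,\ A\in\{B,B'\}}\sum_i\langle Av_k,x_i^\perp\rangle^2\lesssim n\lambda.\tag{13}$$
From now on we condition on values of $(x_i^\perp)$ satisfying (13).

Let $Q=(I+\bar S/\vartheta)^{-1}$. If some $Q_{ii}<3/4$, discard observation $i$ and recompute $Q$. Each removal multiplies $\det(I+\bar S/\vartheta)\ge1$ by less than $3/4$, so at least $n/2$ observations remain at the end. We keep only these. Then $Q_{ii}\ge3/4$, and $|Q_{ij}|\le1/4$ for $i\neq j$ because $I-Q\succeq0$. Also $Q\bar SQ\preceq\vartheta I$.

**Step 2: operator norms.** Let $X$ have rows $X_i=\Phi(f_i)-\bar\Phi_i$. They are independent and centered, and $X_i$ is $C\sqrt\lambda$-Lipschitz in $\xi_i$. For a unit vector $a$, the norm of $\sum_ia_iX_i$ is thus $C\sqrt\lambda$-Lipschitz in $(\xi_i)$ and has mean $O(\sqrt{N\lambda})$. Gaussian concentration and a $1/2$-net of the sphere give
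$$\mathbb P\big(\|X\|_{\rm op}^2>C\lambda(n+u)\big)\le e^{-u},\qquad u\ge0.$$

With $S=R+R'$, we have $\|QSQ\|_{\rm op}\lesssim\vartheta+\|X\|_{\rm op}^2$. Moreover, $S\succeq\vartheta I$ and $1/(S^{-1})_{ii}\le(QSQ)_{ii}/Q_{ii}^2$. Hence Lemma A.1 applies with $a\lesssim1$.

**Step 3: the test matrix.** Define
$$H_{ij}=\sum_km_k\big(\langle v_k,\xi_i\rangle\langle v_k,\xi_j\rangle-1_{i=j}\|v_k\|^2\big),\qquad W=QHQ.$$
By Lemma 3.1, $\|\sum_km_kv_k\otimes v_k\|_{\rm HS}\lesssim|m|/\lambda$. Step 2 and the equivalence of moments of Gaussian quadratic forms give
$$\mathbb E\operatorname{tr}(WSWS)\le\mathbb E\big[\|QSQ\|_{\rm op}^2\|H\|_{\rm HS}^2\big]\lesssim\vartheta^2n^2\lambda^{-2}|m|^2=n^4|m|^2.$$

The diagonal of $R$ is constant, so $\mathbb E[W_{ii}R_{ii}]=0$. For $i\ne j$, put $\pi_{ij}=(Q_{ii}-Q_{ij})(Q_{jj}-Q_{ij})\in[1/4,2]$. Two Gaussian integrations by parts give
$$\mathbb E[W_{ij}R_{ij}]=\pi_{ij}\,\mathbb E\Big[R_{ij}\sum_km_k\big(2\langle v_k,Bv_k\rangle-4\langle Bv_k,x_i-x_j\rangle^2\big)\Big],$$
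and similarly for $R'$. By (13) and Jensen's inequality, $\sum_{i\ne j}\mathbb ER'_{ij}\gtrsim n^2$. Hence (12) and (13) yield
$$\mathbb E\operatorname{tr}W(R'-R)\ge cn^2|m|^2-Cn^2\lambda\sqrt N|m|\gtrsim n^2|m|^2,$$
because $|m|\gtrsim1$ and $\lambda\sqrt N\to0$.

Now (6) gives $\mathbb EZ\gtrsim|m|^2$. Apply Lemma A.1 and remove the conditioning. The expected affinity is at most
$$2e^{-cN\|w-w'\|^2}+e^{-cn/(\ln n)^2},$$
which implies the lemma. ∎

## Appendix C: Proofs of Lemmas 4.1 and 4.3

**Proof of Lemma 4.1.** Case (N) is immediate. In case (R), take
$$\Omega_n=\Big\{\sum_{i\ne j}e^{-s_n\|f_i-f_j\|^2/(2L)}\le n^{-2}\Big\}.$$
Its probability tends to one by (4) and Markov's inequality. On this event, for $s\ge s_n$, the matrix $(e^{-s\|f_i-f_j\|_w^2})$ is within $n^{-2}$ of $I$ in operator norm. So $\lambda_{\min}(R_{\theta,w})\ge\mu_\theta([s_n,\infty))/2\ge(\ln n)^{-C}$.

In case (E), let $p_i$ be the projection of $f_i$ onto the eigenvectors of $\Gamma$ with indices in $(n,5n]$. By the standard bounds on the extreme singular values of an $n\times4n$ Gaussian matrix, with probability tending to one,
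$$\max_i\|p_i\|\le1,\qquad\lambda_{\min}\big((\langle p_i,p_j\rangle)\big)\gtrsim n^{1-\beta}.$$
Keeping the linear term in the series of $e^{2c\langle p_i,p_j\rangle}$ gives $(e^{-c\|p_i-p_j\|^2})\succeq c'n^{1-\beta}I$. For small $c$, the matrix $R_{\theta,w}/\sigma_\theta^2$ is the entrywise product of this matrix with a correlation matrix. The Schur product theorem concludes. ∎

**Proof of Lemma 4.3.** Put $a=\|w-w'\|_\infty$, $R=R_{\theta,w}$ and $R'=R_{\theta,w'}$. On $\Omega_n$, the eigenvalues $\varrho_i$ of $R'^{-1}R$ are at least $n^{-C}$. For any coupling of $y\sim\mathcal N(0,R)$ and $y'\sim\mathcal N(0,R')$, conditionally on the inputs,
$$\operatorname{KL}(R,R')=\frac12\sum_i(\varrho_i-1-\ln\varrho_i)\lesssim\ln n\sum_i(\sqrt{\varrho_i}-1)^2\le\ln n\ \mathbb E|R'^{-1/2}(y-y')|^2.\tag{14}$$
The last step holds because the sum is the squared Wasserstein distance between the two laws after whitening by $R'$.

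*Case (R).* View multiplication by $\sqrt w$ as an operator $V$ from $(\mathcal H,\|\cdot\|_{w'})$ to $\mathcal H$. Then $V^*V=I+O(a)$. Products of two elements of the range of $P_J$ lie in $\mathcal P_J$, so $V$ is isometric on that range.

Let $P$ be the $w'$-orthogonal projection onto the range of $P_J$, and put
$$W=(I-VPV^*)V(I-P)=V(I-P)+O(a),\qquad U=VP+W(W^*W)^{-1/2},$$
where the inverse is taken on the range of $I-P$. The two terms of $U$ have orthogonal ranges. So $U$ is an isometry that agrees with $V$ on the range of $P_J$, and $\|U-V\|_{\rm op}\lesssim a$. It follows that
$$\|Vf_i-Uf_i\|\lesssim a\|f_i-P_Jf_i\|.$$

Let $Y_1$ be a GP with kernel $\int_{s\le s_n}e^{-s\|f-g\|^2}\mu_\theta(ds)$. Use $(Y_1(Vf_i))$ and $(Y_1(Uf_i))$ as the corresponding parts of $y$ and $y'$. On $\Omega_n$, the remaining parts of $R$ and $R'$ are within $O(n^{-2})$ of the same multiple of $I$. Couple them by applying their square roots to one independent standard Gaussian vector. Then
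$$\mathbb E|y-y'|^2\lesssim s_na^2\sum_i\|f_i-P_Jf_i\|^2+1/n.$$
Now use (14), Lemma 4.1 and Lemma 3.1.

*Cases (E) and (N).* Absorb $s_\theta$ into the weights and rescale so that $\sigma_\theta=1$. For a white noise $\zeta$ independent of the inputs, put
$$\omega=\Gamma^{1/2}\sqrt{2w}\,\zeta,\qquad\omega'=\Gamma^{1/2}\sqrt{2w'}\,\zeta.$$
Couple $y$ and $y'$ by evaluating one SE process at $\sqrt wf_i$ and at $\sqrt{w'}f_i$, with the same errors. Then $y-y'$ has covariance $\mathbb E_\zeta[\mathbf g\mathbf g^*]$, where $\mathbf g$ is the vector of values of $g=e_\omega-e_{\omega'}$ at the inputs.

Let $\mathbf K'$ be the noise-free part of $R'$. On $\Omega_n$ we have $2R'\succeq\mathbf K'+t_nI$. For any $h$ in the reproducing kernel space of $K'$,
$$\mathbf g^*(\mathbf K'+t_nI)^{-1}\mathbf g\le\|h\|_{K'}^2+|\mathbf g-\mathbf h|^2/t_n.$$
Take the expectation over the inputs and then minimize over $h$. For $q\in(1/\beta,1)$, the result is
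$$\langle g,(T'+t_n/n)^{-1}g\rangle\le(n/t_n)^q\|g\|_*^2,\qquad\|g\|_*^2:=\langle g,T'^{\,q-1}g\rangle.$$
In both cases $n/t_n\asymp I_n^\beta$, and $\beta q$ can be taken arbitrarily close to one. It remains to prove
$$\mathbb E\|e_\omega-e_{\omega'}\|_*^2\lesssim a^2.\tag{15}$$

We compute $\|e_{u+iv}\|_*$ from (5), in the eigenbasis of $B'$. In one coordinate, the Hermite generating function gives, for complex $\omega$,
$$\sum_k\mathbb E[e_\omega\phi_k]\frac{z^k}{\sqrt{k!}}=(1-\rho^2)^{1/4}\exp\Big(-\frac{(1-\rho)\omega^2}2+i\sqrt{1-\rho^2}\,\omega z+\frac{\rho z^2}2\Big).$$
Replace $z$ by $\rho^{(q-1)/2}z$, and integrate the squared modulus against the standard complex Gaussian law. Taking the product over coordinates yields
$$\|e_{u+iv}\|_*^2=\prod_j(1-\rho_j)^{q-1}\Big(\frac{1-\rho_j^2}{1-\rho_j^{2q}}\Big)^{1/2}\exp\big(\kappa_j^+u_j^2+\kappa_j^-v_j^2\big),$$
where
$$\kappa_j^\pm=\frac{(1-\rho_j^2)\rho_j^{q-1}}{1\pm\rho_j^q}\mp(1-\rho_j)\ge0.$$
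The product of the prefactors is bounded. Since $b_j=\rho_j/(2(1-\rho_j)^2)$,
$$1-4b_j\kappa_j^+=\frac{(1+\rho_j)(1-\rho_j^q)}{(1-\rho_j)(1+\rho_j^q)}\ge c,\qquad b_j\kappa_j^\pm\lesssim j^{-\beta q}.\tag{16}$$

Let $\omega(z)=\omega'+z(\omega-\omega')$ for complex $|z|\le a_0/a$. Its real and imaginary parts are centered Gaussian, with covariances at most $2(1+Ca_0)^2B'$ and $Ca_0^2B'$. For a small fixed $a_0$, Hölder's inequality and (16) give $\mathbb E\|e_{\omega(z)}\|_*^2\lesssim1$ on this disc.

Thus $z\mapsto e_{\omega(z)}$ is bounded and holomorphic for the Hilbert norm $(\mathbb E\|\cdot\|_*^2)^{1/2}$. The Schwarz lemma at $z=1$ gives (15). ∎
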